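# Integrability Criteria for the Consistency of Cross-Validated Discrete Kernel Regression

Claude

*Autonomous unpublished manuscript*

*This article studies the discrete associated kernel estimator of a count regression function when the bandwidth is chosen by least squares cross-validation over its whole range. Let $f$ be the probability mass function of the explanatory variable $X$, and put $Z=\min\{Y^2,|Y|/\sqrt{f(X)}\}$. For independent and identically distributed observations, almost sure consistency is proved under the condition $\mathbb EZ<\infty$, for a class of associated kernels containing the finite-arm and the log-concave ones. The condition is also necessary in the following setting: the kernel is symmetric and unimodal with a finite arm; the errors are integrable and independent of $X$; the regression function is bounded and differs at two adjacent support points; and $x^\gamma f(x)$ is eventually nonincreasing for some $\gamma>1$. In that setting, consistency in probability is equivalent to $n\Pr(Z>n)\to0$.*

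**Keywords** Almost sure consistency; Cross-validation; Discrete associated kernel; Infinite variance; Nonparametric regression.

## 1. Introduction

Discrete associated kernels are used to smooth a regression function $m$ of a count variable, such as the age of a pavement section (Kokonendji et al., 2009; Kokonendji and Senga Kiessé, 2011). Senga Kiessé et al. (2014, Theorem 3.1) obtained the pointwise almost sure consistency of the resulting estimator for a deterministic bandwidth tending to zero, with a proof that uses a bound on the responses. In their illustrations, however, the bandwidth is chosen by cross-validation. It is then random and is not known in advance to be small, so their theorem does not apply.

The closest work on this selector is that of Ouyang et al. (2009), who found rates in probability for categorical regressors with finitely many values. For continuous kernels, almost sure consistency under cross-validation was proved by Wong (1983) for equally spaced designs and errors with a fourth moment, and by Kohler et al. (2003) for general designs and bounded responses. Schafgans and Zinde-Walsh (2026) treat regressors with mass points, assuming more than two moments of the response. Leung (2005) pointed out that least squares cross-validation is sensitive to outliers. To our knowledge, no necessary and sufficient condition for consistency is available for a count regressor.

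In this article, we show that the relevant quantity is
$$Z=\min\Big\{Y^2,\ \frac{|Y|}{\sqrt{f(X)}}\Big\}.\tag{1}$$
Theorem 3.1 gives the almost sure consistency of the cross-validated estimator whenever $\mathbb EZ<\infty$, under a mild kernel condition and with no other restriction on the law of $(X,Y)$. This covers every square integrable response and many responses with infinite variance. Under the kernel, error and design assumptions listed in the abstract, Theorem 3.2 gives
$$\text{almost sure consistency}\iff\mathbb EZ<\infty,\qquad \text{consistency in probability}\iff n\Pr(Z>n)\to0 .$$

Section 2 sets out the kernels, the estimator and some deterministic bounds. The two theorems are proved in Sec. 3. Section 4 makes the criteria explicit for particular designs, and Sec. 5 discusses their scope.

## 2. Nonparametric Discrete Kernel Regression

### 2.1. *Discrete Associated Kernel*

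The bandwidth $h$ ranges over $(0,\bar h)$, where $0<\bar h\le\infty$ is fixed. For $x\in\mathbb N$, the kernel $K_{x,h}$ is a probability mass function (pmf) on the integers whose support contains $x$ and does not depend on $h$. Let $\mathcal K_{x,h}$ have this pmf. We always assume

H1. $\lim_{h\to0}\mathbb E(\mathcal K_{x,h})=x$,

H2. $\lim_{h\to0}\mathrm{Var}(\mathcal K_{x,h})=0$.

Since $1-K_{x,h}(x)\le\mathbb E(\mathcal K_{x,h}-x)^2$, these give $K_{x,h}(x)\to1$. The expansions H3–H4 of Senga Kiessé et al. (2014) are not needed. Where stated, we use one of the following conditions.

H5. There is an integer $a\ge1$ such that $K_{x,h}(y)=o\{K_{x,h}(z)\}$ as $h\to0$, for all fixed $x,y,z\in\mathbb N$ with $z$ strictly between $x$ and $y$ and $|y-z|\ge a$. (This is understood to hold when $K_{x,h}(y)=0$.)

H6. $K_{x,h}(y)=p_h(y-x)$, where $p_h$ is a symmetric pmf on $\{-a,\dots,a\}$, $a\ge1$, and $p_h(0)\ge p_h(1)\ge\dots\ge p_h(a)>0$.

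**Example 2.1.** Every kernel with a finite arm, that is, supported in $\{x-a,\dots,x+a\}$, satisfies H5. In particular, H6 implies H5. Every log-concave kernel, such as the Conway–Maxwell–Poisson kernel, satisfies H5 with $a=1$. Indeed, for $x<z<y$,
$$K_{x,h}(y)\le K_{x,h}(z)\{K_{x,h}(x+1)/K_{x,h}(x)\}^{y-z},$$
and similarly to the left of $x$. The discrete triangular kernel, for which $\bar h=\infty$ and
$$p_h(k)/p_h(0)=1-\{|k|/(a+1)\}^h,\qquad |k|\le a,\tag{2}$$
satisfies H6.

### 2.2. *Regression Estimator and Cross-validation Procedure*

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. in $\mathbb N\times\mathbb R$ with $\mathbb E|Y|<\infty$. Put $f(x)=\Pr(X=x)$, $\mathcal X=\{x:f(x)>0\}$ and $m(x)=\mathbb E(Y|X=x)$. With the convention $0/0=0$, the estimator is
$$\tilde m_n(x;h)=\frac{\sum_{i=1}^nY_iK_{x,h}(X_i)}{\sum_{i=1}^nK_{x,h}(X_i)} .$$
We write $\tilde m_{n,-i}$ for the estimator computed without the $i$th observation. Up to a term free of $h$, the cross-validation criterion is
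$$CV(h)=\frac1n\sum_{i=1}^n\{Y_i-\tilde m_{n,-i}(X_i;h)\}^2 .$$
Its infimum need not be attained. We therefore let $\hat h_n$ be any random variable in $(0,\bar h)$ with $CV(\hat h_n)\le\inf_hCV(h)+1/n$, and set $\hat m_n(x)=\tilde m_n(x;\hat h_n)$.

Let $N_x=N_{n,x}$ be the number of $i\le n$ with $X_i=x$. The cell $x$ is *occupied* if $N_x\ge1$, and a *singleton* if $N_x=1$. For $v\in\mathbb R^n$ and occupied $x$, let $\bar v_x$ be the mean of the $v_i$ with $X_i=x$, and let $S_x=\sum_{i:X_i=x}(v_i-\bar v_x)^2$. Denote by $\tilde v_x(h)$ and $\tilde v_{-i}(h)$ the values of $\tilde m_n(x;h)$ and $\tilde m_{n,-i}(X_i;h)$ when $\mathbf Y=(Y_1,\dots,Y_n)$ is replaced by $v$. Summing over occupied cells, define
$$D_n(h;v)=\sum_{i=1}^n\{v_i-\tilde v_{-i}(h)\}^2-\sum_xS_x,\qquad T_n(v)=\sum_{i=1}^n\frac{v_i^2}{N_{X_i}},\qquad Q_n(v)=\sum_xN_x\bar v_x^2 .$$
Then $\sum_x\bar v_x^2\le T_n(v)$, and $T_n(\mathbf 1)$ is the number of occupied cells. By the definition of $\hat h_n$,
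$$D_n(\hat h_n;\mathbf Y)\le\inf_hD_n(h;\mathbf Y)+1.\tag{3}$$

**Remark 2.1.** For occupied $x$,
$$|\tilde m_n(x;h)-\bar Y_x|\le\frac{1-K_{x,h}(x)}{K_{x,h}(x)}\cdot\frac1{N_x}\sum_{i=1}^n|Y_i-\bar Y_x| .\tag{4}$$
By the strong law of large numbers, $\tilde m_n(x;h_n)\to m(x)$ almost surely on $\mathcal X$ for any bandwidths $h_n\to0$, random or not. This elementary bound already contains the theorem of Senga Kiessé et al. (2014). The difficulty lies in the behaviour of $\hat h_n$.

The next lemma rests on the classical leave-one-out identity for linear smoothers (Craven and Wahba, 1979). The counting in part (b) is of the kind used by Stone (1977).

**Lemma 2.1.** *For all $X_1,\dots,X_n$ and $v\in\mathbb R^n$, the following hold.*

(a) *$D_n(h;v)\ge\sum_xN_x\{\tilde v_x(h)-\bar v_x\}^2$. In particular, $v\mapsto D_n(h;v)^{1/2}$ is a seminorm.*

(b) *$\inf_hD_n(h;v)\le6T_n(\mathbf 1)\max_iv_i^2$. Under H5, $\inf_hD_n(h;v)\le(6+4a)T_n(v)$.*

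(c) *Under H6, $\sup_hD_n(h;v)\le16(a+1)\{Q_n(v)+T_n(v)\}$.*

*Proof.* Put $w_x=K_{x,h}(x)/\sum_jK_{x,h}(X_j)\le1/N_x$. If $X_i=x$ and $w_x<1$, then $v_i-\tilde v_{-i}=(v_i-\tilde v_x)/(1-w_x)$. The contribution of cell $x$ to $D_n$ is therefore
$$\{(1-w_x)^{-2}-1\}S_x+(1-w_x)^{-2}N_x(\tilde v_x-\bar v_x)^2.\tag{5}$$
If $w_x=1$, the cell is a singleton, $\tilde v_x=\bar v_x$, and its contribution is nonnegative. As $D_n(h;\cdot)$ is a quadratic form, (a) follows.

When $N_x\ge2$ we have $w_x\le1/2$, so $(1-w_x)^{-2}-1\le6w_x$ and (5) is at most
$$6S_x/N_x+4N_x(\tilde v_x-\bar v_x)^2.\tag{6}$$
The last term tends to zero as $h\to0$. For a singleton $x=X_i$, we have $\tilde v_{-i}=\sum_{y\ne x}\pi_h(x,y)\bar v_y$, where
$$\pi_h(x,y)=\frac{N_yK_{x,h}(y)}{\sum_{z\ne x}N_zK_{x,h}(z)}.$$
These weights sum to at most one, so the singleton contributes at most
$$2v_i^2+2\sum_{y\ne x}\pi_h(x,y)\bar v_y^2.\tag{7}$$
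Letting $h\to0$ gives the first bound in (b).

Under H5, $\pi_h(x,y)\to0$ as soon as some occupied $z$ lies strictly between $x$ and $y$ with $|y-z|\ge a$. Given $y$, an occupied $x>y$ has no such $z$ only if $x<y+a$ or $x$ is the first occupied cell in $[y+a,\infty)$. This leaves at most $a$ cells on each side of $y$. Summing (6) and (7) and letting $h\to0$ completes (b).

Under H6, each $y$ appears in (7) for at most $2a$ singletons, whatever $h$ is. Moreover, Jensen's inequality and $p_h(k)\le p_h(0)$ give
$$N_x\tilde v_x^2\le N_x\frac{\sum_yp_h(y-x)N_y\bar v_y^2}{p_h(0)N_x}\le\sum_{|y-x|\le a}N_y\bar v_y^2 .$$
Hence $D_n\le(6+4a)T_n+8(2a+2)Q_n$, which implies (c). ∎

## 3. Asymptotic Properties

### 3.1. *A Sufficient Condition for Arbitrary Designs*

Given $(X_i,Y_i)$ with $i\le n$, the variable $N_{n,X_i}-1$ is binomial with parameters $n-1$ and $f(X_i)$. The conditional mean of $1/N_{n,X_i}$ is thus at most $1/\max\{1,nf(X_i)\}$. By Jensen's inequality, for every nonnegative function $V_i$ of $(X_i,Y_i)$,
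$$\mathbb E\min\Big\{1,\frac{V_i}{N_{n,X_i}}\Big\}\le\mathbb E\min\Big\{1,\frac{V_i}{\max\{1,nf(X_i)\}}\Big\}.\tag{8}$$

**Lemma 3.1.** *If $\mathbb EZ<\infty$, then $T_n(\mathbf Y)/n\to0$ almost surely. In particular, $T_n(\mathbf 1)/n\to0$ almost surely for every $f$.*

*Proof.* Put $Y_i'=Y_i\mathbb 1\{Y_i^2f(X_i)\le1\}$ and $Y_i''=Y_i-Y_i'$, so that $T_n(\mathbf Y)=T_n(\mathbf Y')+T_n(\mathbf Y'')$.

We have $\mathbb EY_1'^2\le\mathbb EZ$, and $N_{n,x}\to\infty$ for $x\in\mathcal X$. For every $k$, the strong law then gives
$$\limsup_nT_n(\mathbf Y')/n\le\mathbb E[Y_1'^2\mathbb 1\{X_1>k\}].$$
The right side tends to zero as $k\to\infty$.

Next, let $\xi_i=Y_i''^2/(iN_{i,X_i})$. We have $Z=|Y|/\sqrt{f(X)}$ on $\{Y^2f(X)>1\}$, so (8) with $n=i$ yields
$$\sum_{i\ge1}\mathbb E\min(1,\xi_i)\le\mathbb E\sum_{i\ge1}\min(1,Z^2/i^2)\le2\,\mathbb EZ .$$
Hence $\sum_i\xi_i<\infty$ almost surely. For $n\ge i$, the $i$th term of $T_n(\mathbf Y'')/n$ is at most $\xi_i$, and it tends to zero as $n\to\infty$. Dominated convergence for series ends the proof. ∎

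**Theorem 3.1.** *Assume H1–H2. Suppose either that H5 holds and $\mathbb EZ<\infty$, or that $Y$ is bounded. Then*
$$\frac1n\sum_{i=1}^n|\hat m_n(X_i)-m(X_i)|\xrightarrow{a.s.}0\qquad\text{and}\qquad\hat m_n(x)\xrightarrow{a.s.}m(x)\quad\text{for all }x\in\mathcal X.$$

*Proof.* By Lemma 2.1(a) and (3),
$$\sum_x\frac{N_x}n\{\hat m_n(x)-\bar Y_x\}^2\le\frac{1+\inf_hD_n(h;\mathbf Y)}n .\tag{9}$$
In both cases the right side tends to zero almost surely, by Lemmas 2.1(b) and 3.1. By the Cauchy–Schwarz inequality, so does $\sum_x(N_x/n)|\hat m_n(x)-\bar Y_x|$. For every $k$, the strong law also gives
$$\limsup_n\sum_x\frac{N_x}n|\bar Y_x-m(x)|\le\mathbb E\big[|Y-m(X)|\mathbb 1\{X>k\}\big].$$
Letting $k\to\infty$ proves the first assertion. The second follows because $N_x/n\to f(x)>0$. ∎

### 3.2. *Necessary and Sufficient Conditions*

Throughout this subsection we assume H1–H2, H6 and the following.

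A1. $Y=m(X)+e$, where $m$ is bounded and $e$ is integrable, centred and independent of $X$.

A2. For some $\gamma>1$ and some integer $x_0\ge1$, $x^\gamma f(x)$ is nonincreasing on $x\ge x_0$.

A3. There is an $x$ with $f(x)f(x+1)>0$ and $m(x)\ne m(x+1)$.

To prove necessity, we show that a single observation can outweigh all the others in $D_n$. The idea that one term dominates a sum infinitely often is familiar from random walks with infinite mean (Kesten, 1970; Erickson, 1973). Here the weight of an observation depends on its cell and on $n$, so a suitable scale must first be constructed.

#### 3.2.1. *Tail Estimates*

Let $\alpha=1/\gamma<1$ and $t_0=1/\max f$. Let $\nu(t)=\#\{x:tf(x)\ge1\}$ be the counting function of Karlin (1967), and put
$$G(s)=\mathbb E\min(e^2,s)=\int_0^s\Pr(e^2>u)\,du.$$
Fix $L\ge1$. For $n\ge n_0=\lceil Lt_0\rceil$, put $c_x=\max\{L,nf(x)\}$ and
$$\Phi_n(s)=\sum_{x:\,nf(x)\ge L}G\{snf(x)\},\qquad\tau_n(s)=n\Pr\{nf(X)\ge L,\ e^2>snf(X)\}.$$
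The function $\Phi_n$ is continuous and concave, with right derivative $\tau_n$. Also $\Phi_n(0)=0$, and $\Phi_n(s)/s\to0$ as $s\to\infty$.

**Lemma 3.2.** *There are constants $C_1,C_2$, depending only on $\gamma$ and $x_0$, such that for $s,t>0$, $n'\ge n\ge n_0$ and $r=n'/n$,*
$$\sum_x\frac{nf(x)}{c_x}G(sc_x)\le C_2\Phi_n(s),\tag{10}$$
$$\Phi_{n'}(s)\le C_1r^\alpha\{\Phi_n(t)+rs\,\tau_n(t)\}.\tag{11}$$

*Proof.* Let $u\ge t_0$, so that $\nu(u)\ge1$, and let $\rho\ge1$. Let $x_u$ be the least integer $x\ge x_0$ with $uf(x)<1$. Then $x_u\le x_0+\nu(u)$. By A2, $f(y)\le f(x_u)/\rho<1/(\rho u)$ for all $y\ge\rho^\alpha x_u$. Hence, with $C_1=x_0+2$,
$$\nu(\rho u)\le\rho^\alpha x_u+1\le C_1\rho^\alpha\nu(u).\tag{12}$$
Grouping the cells according to $2^{-j-1}\le uf(x)<2^{-j}$, we get
$$\sum_{x:\,uf(x)<1}uf(x)\le\sum_{j\ge0}2^{-j}\nu(2^{j+1}u)\le C'\nu(u),$$
where $C'<\infty$ because $\alpha<1$. Take $u=n/L$. The cells with $nf(x)<L$ then contribute at most $C'\nu(n/L)G(sL)\le C'\Phi_n(s)$ to the sum in (10). The other cells contribute exactly $\Phi_n(s)$. So (10) holds with $C_2=1+C'$.

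The sum $\Phi_{n'}(s)$ has $\nu(n'/L)$ terms $G\{rsnf(x)\}$, and its $\nu(n/L)$ largest terms add up to $\Phi_n(rs)$. By (12), $\Phi_{n'}(s)\le C_1r^\alpha\Phi_n(rs)$. Concavity gives $\Phi_n(rs)\le\Phi_n(t)+rs\,\tau_n(t)$, which proves (11). ∎

Call a nonnegative sequence $(u_n)$ *s-small* if $\sum u_n/n<\infty$, and *w-small* if $u_n\to0$. For a variable $V\ge0$ and any $c>0$, the sequence $n\Pr(V>cn)$ is s-small if and only if $\mathbb EV<\infty$. It is w-small if and only if $t\Pr(V>t)\to0$ as $t\to\infty$.

Let $Z_e$ be defined by (1) with $e$ in place of $Y$. Then $Z\le4\max(Z_e,\sup m^2)$, and the same holds with $Z$ and $Z_e$ exchanged. So, in either sense, $n\Pr(Z>n)$ is small if and only if $n\Pr(Z_e>cn)$ is small.

**Lemma 3.3.** *Let "small" have either one of these two meanings throughout.*

(a) *If $\tau_n(Bn)$ is small for some $B\ge1$, then $\Phi_n(Bn)/n$ and $n\Pr(Z>n)$ are small.*

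(b) *Let $0<\delta<1$, $M\ge1$ and*
$$b_n=\min\{s\ge n:\Phi_n(s)\le\delta s\}.\tag{13}$$
*If $\tau_n(Mb_n)$ is small, then $n\Pr(Z>n)$ is small.*

*Proof.* (a) Put $g_n=\Phi_n(Bn)/n$, and choose an integer $R\ge2$ with $C_1R^{\alpha-1}\le1/2$. For $n'\ge Rn_0$ let $n=\lfloor n'/R\rfloor$, so that $R\le r\le2R$. Taking $s=Bn'$ and $t=Bn$ in (11) gives, for a constant $C$,
$$g_{n'}\le\tfrac12g_n+C\tau_n(Bn).$$
In the w-small case, $(g_n)$ is bounded by induction. Then $\limsup g_n\le\frac12\limsup g_n$, so $g_n\to0$. In the s-small case, each $n$ arises from $R$ values of $n'$, all at least $Rn$. For every $J$, therefore,
$$\sum_{n'=Rn_0}^J\frac{g_{n'}}{n'}\le\frac12\sum_{n=n_0}^J\frac{g_n}n+C\sum_{n\ge n_0}\frac{\tau_n(Bn)}n ,$$
and the partial sums of $\sum g_n/n$ are bounded.

Finally, $Z_e>BLn$ implies $e^2>Bnc_X$. Since $\Pr(e^2>s)\le G(s)/s$, inequality (10) gives $n\Pr(Z_e>BLn)\le C_2g_n$.

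(b) Choose $R\ge2$ with $2C_1MR^{\alpha-1}\le1$. For large $n'$, let $n$ minimize $\tau_n(Mb_n)$ among the integers in $[n'/(2R),n'/R]$. This minimum tends to zero as $n'\to\infty$. In the s-small case, this is because the sum of $1/n$ over that range tends to $\log2$.

By concavity, $\Phi_n(Mb_n)\le M\delta b_n$. So for all large $n'$, inequality (11) with $t=Mb_n$ gives
$$\Phi_{n'}(s)\le C_1r^\alpha M\delta b_n+\delta s/2\qquad\text{for all }s>0 .$$
It follows that $b_{n'}\le\max(n',2C_1Mr^\alpha b_n)$, and hence $b_{n'}/n'\le\max(1,b_n/n)$. As $n<n'$, induction provides $B\ge1$ with $b_n\le Bn$ for all $n\ge n_0$. Then $\tau_n(MBn)\le\tau_n(Mb_n)$ is small, and (a) applies. ∎

#### 3.2.2. *Effect of One Large Error*

Define
$$\psi(h)=\Big\{1+\sum_kp_h(k)^2\Big\}^{1/2},\qquad\psi_*=\inf_h\psi(h).$$
Since $p_h(1)>0$, we have $\psi_*<\sqrt2$.

**Lemma 3.4.** *Let $\theta>0$ and $F_n=\{\psi(\hat h_n)\le\psi_*+5\theta\}$. If $\mathbb EZ=\infty$, then almost surely $F_n$ occurs infinitely often. If $n\Pr(Z>n)\not\to0$, then $\limsup_n\Pr(F_n)>0$.*

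*Proof.* Take $\delta>0$ with $\delta'=(C_2+2)\delta<1$. Take $\eta\in(0,1/8)$ so small that both numbers $\rho_\pm=(1\pm4\eta)/(1\mp4\eta)^2$ satisfy $\sqrt2\,|\sqrt{\rho_\pm}-1|\le\theta$. With $\mu=\sup|m|+\mathbb E|e|$, set
$$L=\frac{8(4a+1)}{\eta^2\delta},\qquad\Gamma=\frac{2(\mu^2+LC_2)}\delta,\qquad M=1+\frac{64(a+1)\Gamma}{\theta^2},$$
and define $b_n$ by (13).

*Step 1: large errors occur where $f$ is nearly constant.* Call $x$ *flat* if $x\ge x_0+2a$ and $f(x+2a)\ge(1-\eta)f(x-2a)$. By A2, $f$ is nonincreasing beyond $x_0$. So for flat $x$,
$$|f(z)-f(x)|\le2\eta f(x)\qquad\text{whenever }|z-x|\le2a.\tag{14}$$
Suppose that $x_0+2a\le x<x'$ are non-flat and congruent modulo $4a$. Then $f(x'-2a)\le f(x+2a)<(1-\eta)f(x-2a)$. Along the non-flat points of each residue class, $f(x-2a)$ thus decreases geometrically. Since $f(x)\le f(x-2a)$, we obtain $\sum_{x\text{ non-flat}}\sqrt{f(x)}<\infty$.

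For $i\le n$, let
$$B_{n,i}=\{X_i\text{ is flat},\ nf(X_i)\ge L,\ e_i^2>Mb_nnf(X_i)\},\qquad\beta_n=n\Pr(B_{n,i}).$$
Because $Mb_n\ge n$,
$$0\le\tau_n(Mb_n)-\beta_n\le\sum_{x\text{ non-flat}}nf(x)\Pr\{|e|>n\sqrt{f(x)}\}.$$
The right side is s-small, since $\sum_n\Pr(|e|>nc)\le\mathbb E|e|/c$. It is w-small by dominated convergence, since $t\Pr(|e|>t)$ is bounded and tends to zero as $t\to\infty$. Lemma 3.3(b) now gives
$$\mathbb EZ=\infty\ \Rightarrow\ \sum_n\frac{\beta_n}n=\infty,\qquad\quad n\Pr(Z>n)\not\to0\ \Rightarrow\ \limsup_n\beta_n>0.\tag{15}$$

*Step 2: the other observations are moderate.* Let $x$ be flat with $u=nf(x)\ge L$. Let $N_z'$, $Q'$ and $T'$ be the cell counts and the statistics $Q$ and $T$ of the $n-1$ observations $(X_j,Y_j)$, $j\le n$, $j\ne i$. Let $W_{n,i}(x)$ be the event
$$\{Q'+T'\le\Gamma b_n\}\cap\{|N_z'-u|\le3\eta u\text{ for all }|z-x|\le2a\}.$$
We claim that
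$$\Pr\{W_{n,i}(x)\}\ge1-\delta'.\tag{16}$$

By (14) and $1\le\eta u/2$, each of these $4a+1$ counts has mean within $5\eta u/2$ of $u$ and variance at most $2u$. By Chebyshev's inequality, the condition on the counts fails with probability at most $8(4a+1)/(\eta^2u)\le\delta$.

Now replace each $e_j$ by $e_j\mathbb 1\{e_j^2\le b_nc_{X_j}\}$. By (10) and (13), this changes some observation with probability at most
$$\sum_z\frac{nf(z)G(b_nc_z)}{b_nc_z}\le C_2\delta.$$
Given the $X_j$, the modified responses are independent. Those in cell $z$ have mean at most $\mu$ in absolute value and variance at most $G(b_nc_z)$. An occupied cell $z$ therefore contributes at most $N_z'\mu^2+G(b_nc_z)$ to the conditional mean of each of the modified $Q'$ and $T'$. The cell is occupied with probability at most $\min\{1,nf(z)\}\le Lnf(z)/c_z$. By (10), the modified $Q'+T'$ has mean at most
$$2\{n\mu^2+LC_2\Phi_n(b_n)\}\le\delta\Gamma b_n.$$
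By Markov's inequality it exceeds $\Gamma b_n$ with probability at most $\delta$. Adding the three probabilities proves (16).

*Step 3: one observation determines the criterion.* Put $A_{n,i}=B_{n,i}\cap W_{n,i}(X_i)$. We show that
$$A_{n,i}\subset F_n\qquad\text{for }n\ge\max(n_0,\,4\sup m^2,\,4/\theta^2).\tag{17}$$
Work on $A_{n,i}$, with $x=X_i$ and $u=nf(x)$. Since $e_i^2>n$, we have $|Y_i|\ge|e_i|/2$, and so $Y_i^2\ge Mb_nu/4$.

Write $\mathbf Y=Y_i\iota+v$, where $\iota$ is the $i$th coordinate vector and $v_i=0$. Adding an observation with response zero increases neither $Q$ nor $T$. So Lemma 2.1(c) gives, for all $h$,
$$uD_n(h;v)/Y_i^2\le64(a+1)\Gamma/M\le\theta^2 .$$

For the vector $\iota$, the $i$th leave-one-out residual is $1$, and $\sum_zS_z=1-1/N_x$. Therefore
$$D_n(h;\iota)=\frac1{N_x'+1}+\sum_{|k|\le a}\frac{N'_{x+k}\,p_h(k)^2}{d_k^2},\qquad d_k=\sum_{|l|\le a}p_h(l)N'_{x+k+l}+p_h(k)-p_h(0).$$
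The numbers $N_x'+1$, $N_{x+k}'$ and $d_k$ all lie in $[(1-4\eta)u,(1+4\eta)u]$. Hence
$$\rho_-\psi(h)^2\le uD_n(h;\iota)\le\rho_+\psi(h)^2.$$
By the triangle inequality for the seminorm of Lemma 2.1(a),
$$\sup_h\left|\frac{\{uD_n(h;\mathbf Y)\}^{1/2}}{|Y_i|}-\psi(h)\right|\le2\theta .$$
By (3), $D_n(\hat h_n;\mathbf Y)^{1/2}\le D_n(h;\mathbf Y)^{1/2}+1$ for all $h$. Also $\sqrt u/|Y_i|\le2/\sqrt n\le\theta$. Thus $\psi(\hat h_n)\le\psi(h)+5\theta$ for all $h$, which proves (17).

*Step 4: conclusion.* Suppose that $\mathbb EZ=\infty$. The events $B_{n,n}$ are independent, and by (15) their probabilities have an infinite sum. We argue as in the Feller–Chung lemma (see Chow and Teicher, 1997). The event that $n$ is the last index in $[n_1,n_2]$ for which $B_{n,n}$ occurs depends only on $(X_j,e_j)_{j\ge n}$. On that event, by (16), $W_{n,n}(X_n)$ has conditional probability at least $1-\delta'$ given these variables. Summing over $n$ and using (17), we get for large $n_1$
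$$\Pr\Big(\bigcup_{n=n_1}^{n_2}F_n\Big)\ge(1-\delta')\Pr\Big(\bigcup_{n=n_1}^{n_2}B_{n,n}\Big)\longrightarrow1-\delta'\qquad(n_2\to\infty).$$
So $F_n$ occurs infinitely often with probability at least $1-\delta'$. Since $F_n$ does not depend on $\delta$, this probability is one.

For the second assertion, let $U=\sum_{i\le n}\mathbb 1_{A_{n,i}}$. By (16), $\mathbb EU\ge(1-\delta')\beta_n$. Also $U$ is at most the binomial variable $\sum_i\mathbb 1_{B_{n,i}}$, so $\mathbb EU^2\le\beta_n+\beta_n^2$. By (17) and the Cauchy–Schwarz inequality, for large $n$,
$$\Pr(F_n)\ge\Pr(U>0)\ge(1-\delta')^2\frac{\beta_n}{1+\beta_n}.$$
The assertion follows from (15). ∎

#### 3.2.3. *Characterization of Consistency*

**Theorem 3.2.** *Assume H1–H2, H6 and A1–A3.*

(a) *The following are equivalent:*

- (i) $\mathbb EZ<\infty$;
- (ii) *$\hat m_n(x)\to m(x)$ almost surely for all $x\in\mathcal X$;*
- (iii) *$p_{\hat h_n}(0)\to1$ almost surely.*

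*If $\mathbb EZ=\infty$, then with probability one $\liminf_n\psi(\hat h_n)=\psi_*$ and $\hat m_n(x)\not\to m(x)$ for some $x\in\mathcal X$.*

(b) *Statements* (ii) *and* (iii) *with convergence in probability are both equivalent to $n\Pr(Z>n)\to0$.*

*Proof.* We first compare (ii) and (iii). Work on the almost sure event on which $N_x/n\to f(x)$ for all $x$, $\bar Y_x\to m(x)$ on $\mathcal X$, all $X_i$ lie in $\mathcal X$, and $n^{-1}\sum_{i\le n}|Y_i|$ is bounded. We claim that, along any subsequence,
$$\hat m_n(x)\to m(x)\text{ for all }x\in\mathcal X\iff p_{\hat h_n}(0)\to1.\tag{18}$$
The implication from right to left follows from (4).

Conversely, let $p$ be a limit point of $p_{\hat h_n}$ along the subsequence. It is a symmetric pmf on $\{-a,\dots,a\}$, nonincreasing in $|k|$, so $p(0)>0$. Passing to the limit in the estimator gives
$$\sum_{y\in\mathcal X}p(y-x)f(y)\{m(x)-m(y)\}=0,\qquad x\in\mathcal X .$$
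Multiply by $f(x)m(x)$, sum over $x$ and symmetrize. The double sum converges absolutely because $m$ is bounded, and we obtain
$$\sum_{x,y\in\mathcal X}p(y-x)f(x)f(y)\{m(x)-m(y)\}^2=0 .$$
By A3, $p(1)=0$, and therefore $p(0)=1$. This proves (18), so (ii) and (iii) are equivalent. Their versions in probability are also equivalent, by the subsequence criterion and a diagonal extraction over $\mathcal X$.

(a) Theorem 3.1 shows that (i) implies (ii). If $\mathbb EZ=\infty$, then Lemma 3.4 with $\theta=1/j$, $j\ge1$, gives $\liminf\psi(\hat h_n)=\psi_*<\sqrt2$ almost surely. Hence $p_{\hat h_n}(0)\not\to1$ almost surely, and (18) gives the remaining assertions.

(b) If $p_{\hat h_n}(0)\to1$ in probability, then $\psi(\hat h_n)\to\sqrt2$ in probability. Lemma 3.4 with $5\theta<\sqrt2-\psi_*$ then forces $n\Pr(Z>n)\to0$.

Conversely, assume that $n\Pr(Z>n)\to0$ and take $L=1$. Then $\tau_n(n)\le n\Pr(Z_e>n)\to0$, so $\Phi_n(n)/n\to0$ by Lemma 3.3(a). With $\mathbf e=(e_1,\dots,e_n)$, inequalities (8) and (10) give
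$$\mathbb E\min\Big\{1,\frac{T_n(\mathbf e)}n\Big\}\le n\,\mathbb E\min\Big\{1,\frac{e^2}{nc_X}\Big\}\le\frac{C_2\Phi_n(n)}n\to0 .$$
Since $T_n(\mathbf Y)\le2T_n(\mathbf e)+2T_n(\mathbf 1)\sup m^2$, it follows that $T_n(\mathbf Y)/n\to0$ in probability. By (9) and Lemma 2.1(b), $\hat m_n(x)\to m(x)$ in probability for each $x\in\mathcal X$. ∎

## 4. Illustrations

### 4.1. *General Designs*

For $1\le q\le2$ we have $Z\le|Y|^qf(X)^{q/2-1}$. Under H5, Theorem 3.1 therefore applies to every design when $\mathbb EY^2<\infty$. It also applies when
$$\sup_{x\in\mathcal X}\mathbb E(|Y|^q|X=x)<\infty\qquad\text{and}\qquad\sum_xf(x)^{q/2}<\infty .$$
For finite, Poisson or negative binomial designs, a bounded conditional first absolute moment is thus enough.

### 4.2. *Power-law Designs*

Assume H6, A1 and A3, and let $f(x)\propto(x+1)^{-\kappa}$ with $\kappa>1$. Then A2 holds for any $\gamma\in(1,\kappa)$. Table 1 lists the conditions given by Theorem 3.2.

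**Table 1.** Necessary and sufficient conditions on the integrable error $e$

| Design | Almost sure consistency | Consistency in probability |
|---|---|---|
| $\kappa>2$ | always | always |
| $\kappa=2$ | $\mathbb E\{\lvert e\rvert\log(1+\lvert e\rvert)\}<\infty$ | always |
| $1<\kappa<2$ | $\mathbb E\lvert e\rvert^{2/\kappa}<\infty$ | $t^{2/\kappa}\Pr(\lvert e\rvert>t)\to0$ |

For almost sure consistency, split $\sum_x\min\{t^2f(x),t\sqrt{f(x)}\}$ at $x=t^{2/\kappa}$. As $t\to\infty$, this sum has exact order $t$, $t\log t$ and $t^{2/\kappa}$ in the three rows, and its mean at $t=|e|$ is $\mathbb EZ_e$.

For consistency in probability, the first row is then immediate. For the other two, put $q=2/\kappa$. Since $\Pr\{f(X)<s\}\asymp\min(1,s^{1-1/\kappa})$,
$$n\Pr(Z_e>n)\asymp\mathbb E\big[\min(n,n^{q-1}|e|^{2-q})\,\mathbb 1\{|e|>\sqrt n\}\big].$$
For $q=1$ this tends to zero by integrability. For $1<q<2$, the expectation is at least $n^{q/2}\Pr(|e|>\sqrt n)$, which gives necessity. Conversely, since $2-q<q$, the condition $\Pr(|e|>t)=o(t^{-q})$ gives $\mathbb E[|e|^{2-q}\mathbb 1\{|e|>\sqrt n\}]=o(n^{1-q})$, which gives sufficiency.

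### 4.3. *Discrete Triangular Kernel*

By (2), $p_h(0)$ is strictly decreasing in $h$, so $p_{\hat h_n}(0)\to1$ means $\hat h_n\to0$. Moreover, $p_h$ is never uniform but tends to the uniform pmf as $h\to\infty$. Since $\psi$ is continuous and $\psi(0+)=\sqrt2$, the value $\psi_*$ is approached only as $h\to\infty$. Under A1–A3, Theorem 3.2 thus gives the dichotomy
$$\mathbb EZ<\infty\ \Rightarrow\ \hat h_n\xrightarrow{a.s.}0,\qquad\quad\mathbb EZ=\infty\ \Rightarrow\ \limsup_n\hat h_n=\infty\ \text{ a.s.}$$

## 5. Discussion

A bandwidth forced to zero gives almost sure consistency as soon as $\mathbb E|Y|<\infty$. In the setting of Theorem 3.2, choosing it by least squares cross-validation raises this requirement to exactly $\mathbb EZ<\infty$. When the requirement fails, one large error infinitely often drives the selector towards the flattest kernel available, and the estimator is biased even in well populated cells.

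Neither A2 nor A3 can simply be deleted from Theorem 3.2. If $m$ is constant, every bandwidth sequence is consistent under H6, because $\hat m_n(x)$ is a convex combination of finitely many consistent cell means. As for A2, let $\mathcal X=\{0,1\}\cup\{(a+2)j:j\ge1\}$. The cells beyond $1$ are then estimated by their own means and contribute to $CV$ a term free of $h$. Theorem 3.1 applied to $Y\mathbb 1\{X\le1\}$ gives consistency for every integrable $Y$, even when $\mathbb EZ=\infty$.

Theorem 3.1 also covers errors that depend on $X$ and kernels with unbounded support satisfying H5. Necessity has not been proved in those cases.

## References

Chow, Y. S., Teicher, H. (1997). *Probability Theory: Independence, Interchangeability, Martingales*. 3rd ed. New York: Springer.

Craven, P., Wahba, G. (1979). Smoothing noisy data with spline functions. *Numer. Math.* 31:377–403.

Erickson, K. B. (1973). The strong law of large numbers when the mean is undefined. *Trans. Amer. Math. Soc.* 185:371–381.

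Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. *J. Math. Mech.* 17:373–401.

Kesten, H. (1970). The limit points of a normalized random walk. *Ann. Math. Statist.* 41:1173–1205.

Kohler, M., Krzyżak, A., Walk, H. (2003). Strong consistency of automatic kernel regression estimates. *Ann. Inst. Statist. Math.* 55:287–308.

Kokonendji, C. C., Senga Kiessé, T. (2011). Discrete associated kernels method and extensions. *Statist. Methodol.* 8:497–516.

Kokonendji, C. C., Senga Kiessé, T., Demétrio, C. G. B. (2009). Appropriate kernel regression on a count explanatory variable and applications. *Adv. Applic. Statist.* 12:99–125.

Leung, D. H. Y. (2005). Cross-validation in nonparametric regression with outliers. *Ann. Statist.* 33:2291–2310.

Ouyang, D., Li, Q., Racine, J. S. (2009). Nonparametric estimation of regression functions with discrete regressors. *Econometric Theory* 25:1–42.

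Schafgans, M., Zinde-Walsh, V. (2026). Multivariate kernel regression in vector and product metric spaces. arXiv:2601.03750.

Senga Kiessé, T., Lorino, T., Khraibani, H. (2014). Discrete nonparametric kernel and parametric methods for the modeling of pavement deterioration. *Commun. Statist. Theor. Meth.* 43:1164–1178.

Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.* 5:595–620.

Wong, W. H. (1983). On the consistency of cross-validation in kernel nonparametric regression. *Ann. Statist.* 11:1136–1141.
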